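# Learning Deadlock-Free Communicating Automata of Bounded Tree-Width from MSCs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bollig, Katoen, Kern, and Leucker showed that several classes of communicating finite-state machines (CFMs) can be learned from message sequence charts (MSCs). Their deadlock-free classes require universally bounded channels. This paper replaces the channel bound by an unknown bound on the tree-width of the MSCs. Under this assumption, deadlock-free CFMs are learnable with deadlock-free hypotheses, whether or not they are deterministic or use control messages. Polynomially many queries suffice if the learner may also request positive scenarios. Without requests, exponentially many can be necessary. Among minor-closed restrictions on MSCs over at least two messages, bounded tree-width is exactly the condition for learnability. The key step is a decision procedure for deadlock-freedom at bounded tree-width. The upper bounds concern queries, not running time.

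**Index Terms**—Requirements elicitation, exact learning, communicating automata, deadlock-freedom, tree-width.

## I. Introduction

The requirements of a distributed system are often first written down as scenarios, some desired and some forbidden. A design model has to reproduce the desired ones with processes that each see only part of an execution. It should also be free of deadlocks: whatever has happened so far, a regular termination should remain possible.

Bollig, Katoen, Kern, and Leucker [8] derive such models by active learning. A user classifies MSCs and inspects proposed CFMs. Meanwhile, Angluin's algorithm builds a finite automaton for linearizations of the desired MSCs. They prove that the following classes are learnable:

- universally bounded CFMs, optionally deterministic or deadlock-free;
- existentially B-bounded CFMs, for a given B;
- deterministic universally bounded deadlock-free weak CFMs, where *weak* means that no control messages are used.

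Their query bounds are exponential or doubly exponential in the channel bound and the number of processes. Deadlock-freedom is guaranteed only when *every* execution respects a channel bound, and the existentially bounded deadlock-free weak case is left open. Moreover, a finite automaton for linearizations can only describe existentially bounded behaviour. This already excludes a client that submits a whole batch of jobs before collecting the results.

We extend the learnability theorem of [8] to deadlock-free systems whose channels need not be bounded under any schedule. The contributions are as follows.

1. Given a CFM and a number t, it is decidable whether the CFM is deadlock-free and all its MSCs have tree-width at most t (Theorem 1).
2. Deadlock-free CFMs of bounded tree-width are learnable, and the bound need not be known. The same holds for the deterministic, weak, and existentially or universally bounded subclasses. Every hypothesis belongs to the class being learned (Theorem 2a).
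3. With requests for positive scenarios, the number of queries is polynomial in the description length of the target, the number of processes, and the logarithm of the bound (Theorem 2b). Without requests, this fails for three processes and two messages (Theorem 3).
4. Assume at least two messages. Then unrestricted deadlock-free CFMs are not learnable with deadlock-free hypotheses (Theorem 4). Those whose MSCs lie in a minor-closed class of graphs are learnable if and only if that class has bounded tree-width (Theorem 5).

*Organization of this paper.* Section II introduces the models. Section III decides deadlock-freedom. Section IV presents the learning algorithm, and Section V establishes its limits. Related work and an epilogue follow.

## II. MSCs and Communicating Automata

Fix a finite set Proc of k ≥ 2 processes and a finite set Msg of messages. A *channel* is a pair (p,q) of distinct processes. The action !(p,q,m) of p sends m to q, and the action ?(q,p,m) of q receives it.

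### A. Message Sequence Charts

A *partial MSC* is a finite set of action-labeled events with two kinds of edges.

- *Process edges* arrange the events of each process in a directed path.
- *Message edges* lead from the i-th send on a channel to the i-th receive on that channel, which carries the same message.

Every receive must have its send, and the edges must form an acyclic graph. A send without a receive is *pending*. An *MSC* is a partial MSC without pending sends. A *prefix* is the restriction to a set of events closed under predecessors.

The *graph* of a partial MSC forgets labels and directions. Its degree is at most 3, and we call its tree-width the *width* of the partial MSC.

A linearization is *b-bounded* if no channel ever holds more than b messages during it. An MSC is *universally* b-bounded if all its linearizations are b-bounded, and *existentially* b-bounded if one is.

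An existentially b-bounded MSC has width at most k + bk². To see this, follow a b-bounded linearization. At each event, form a bag from that event, the latest earlier event of each process, and the currently pending sends.

### B. Communicating Finite-State Machines

We use the model of [8]. A *CFM* A consists of a finite automaton with final states for each process, and a set I of global initial states. Transitions are labeled by actions whose message m is accompanied by a *control message* λ.

A *run* consists of an initial state and a partial MSC whose events are labeled by corresponding transitions. The transitions of each process form a path from its initial local state. The two ends of a message edge carry the same control message.

A run ends in a *configuration*, which gives the local states and the channel contents. It is *accepting* if all local states are final and all channels are empty. We write L(A) for the set of MSCs with an accepting run.

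**Definition 1.** A CFM is *deadlock-free* if each of its runs is a prefix of an accepting run.

We consider five *types* of CFMs:

- *arbitrary*;
- *deterministic*: the local state and a send action determine the control message and the next state, and the local state, a receive action, and its control message determine the next state;
- *rooted*: deterministic with |I| = 1;
- *weak*: |I| = 1 and all sends use the same control message;
- *deterministic weak*.

As in [8], the first two types permit several initial states.

A rooted CFM has at most one run on each partial MSC. It is therefore deadlock-free iff every partial MSC carrying a run is a prefix of an accepted MSC.

A weak CFM can be made deterministic weak. Discard receives of unused control messages and apply the subset construction locally, with nonempty subsets. This changes neither the language nor the set of partial MSCs carrying a run.

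Let ‖A‖ be the length of a standard binary encoding of A that lists its transitions, initial states, and final states.

**Example 1.** Process p sends a word 0ⁿ1 to q, for any n. It then receives from q until it sees a 1. Process q returns each message before reading the next. This CFM is deterministic, weak, and deadlock-free.

When p finishes sending, at least n messages are in transit, so the CFM is not existentially bounded. Yet its MSCs have width at most 8. For the i-th bag, take the four events that handle the i-th letter, the four that handle the next letter, and the first receive of p.

Every regular set of linearizations of MSCs is b-bounded for some b, because two prefixes with a common completion leave equally many messages in each channel. Hence no class containing this CFM has a learning setup in the sense of [8, Definition 8].

### C. Logic and Tree-Width

We use monadic second-order logic (MSO) on finite structures with unary and binary relations. Being a run of A from a given initial state is expressible in MSO, with one unary predicate per transition. Membership in L(A) is expressible as well. Both sentences can be computed from A.

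**Fact 1.**

a) Given t and an MSO sentence, it is decidable whether the sentence has a finite model of tree-width at most t [10]. If so, one can be found by search.

b) From t, one can compute an MSO sentence expressing that the tree-width is at most t, since the excluded minors are computable [1].

c) For a finite signature and a quantifier rank r, there are finitely many rank-r MSO theories. One can compute a finite list of sentences such that every structure satisfies one of them and each determines the rank-r theory of its models. The rank-r theory of a disjoint union is determined by those of its two parts [22].

The next notion lets us treat channel bounds and width bounds together.

**Definition 2.** A *scale* is a sequence X = (X₁ ⊆ X₂ ⊆ …) of sets of MSCs such that, from b, one can compute an MSO sentence defining X_b and a bound on the width of its members.

For a type τ, let DF(τ,X) be the class of deadlock-free CFMs A of type τ with L(A) ⊆ X_b for some b. The least such b is denoted by b(A).

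The MSCs of width at most b form a scale. So do the existentially and the universally b-bounded MSCs. For these, consider additional edges from the i-th receive to the (i+b)-th send of each channel. An MSC is existentially b-bounded iff these edges create no cycle. It is universally b-bounded iff they already belong to its causal order [20]. Both conditions are expressible in MSO. A bound fixed in advance corresponds to a constant scale.

## III. Deciding Deadlock-Freedom

Fact 1a decides whether a *given* run can be completed, provided all runs have small width. Deadlock-freedom asks this for all runs. Since the completion lies outside the run, this is not directly an MSO question. We show that finitely many runs, which can be computed, suffice as tests.

The first lemma finds a small cut between the beginning and the end of a long run. The cut need not correspond to a point in time.

**Lemma 1.** Let d = k(t+3) and ℓ = (t+2)·2^d + 1. Let ρ₀, …, ρ_ℓ be runs, each a prefix of the next, where ρ_ℓ has width at most t. Let the layer E₀ consist of the events of ρ₀, and the layer E_i of the events that ρ_i adds to ρ_(i−1). Suppose that every message edge stays within a layer or joins consecutive layers.

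Then the events of ρ_ℓ can be partitioned into sets N ⊇ E₀ and D ⊇ E_ℓ with at most 3d edges between them.

*Proof:* Suppose that the graph contains d vertex-disjoint paths from E₀ to E_ℓ, and fix i with 0 < i < ℓ. A path that avoids E_i uses an edge between an earlier and a later layer. This must be a process edge, and each process has at most one such edge. Hence at least d − k = k(t+2) of the paths meet E_i.

The layer E_i is the union of at most k process segments. One of these segments therefore meets t+2 of the paths. Choose such a segment and such a set of paths for every i.

There are (t+2)·2^d values of i, so some set of paths is chosen t+2 times. We obtain disjoint paths P₁, …, P_(t+2) and disjoint segments S₁, …, S_(t+2) such that every P_a meets every S_b.

The sets P_a ∪ S_b are connected and intersect pairwise. In a tree decomposition, the bags meeting a connected set form a subtree, and pairwise intersecting subtrees have a common node. So one bag meets all the sets P_a ∪ S_b. But a bag with at most t+1 vertices misses some P_a and some S_b. This contradicts the bound on the width.

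By Menger's theorem, some set of fewer than d vertices meets all paths from E₀ to E_ℓ. Delete the at most 3d edges incident with these vertices. As E₀ and E_ℓ are disjoint, no path between them remains. Let N be the set of events still connected to E₀, and let D be the rest. ∎

Call a channel *blocked* in a configuration c if it is nonempty and no execution starting in c receives from it. A blocked channel remains blocked in all successors. The *load* of c is the number of messages in channels that are not blocked.

**Lemma 2.** From t and a CFM A with one initial state, one can compute a number K with the following property. If all runs of A have width at most t, then every reachable configuration leads to a configuration of load at most K.

*Proof:* We construct a long continuation, cut it by Lemma 1, and replace its distant part by a small one.

*The number K.* Extend the signature of runs by unary predicates Old, Near, and Q₁, …, Q_(3d), with d as in Lemma 1. For a set C of channels, let ψ_C be an MSO sentence stating that

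- the structure is a run of A,
- Old is closed under predecessors, and
- every pending send in Near uses a channel of C.

Let r ≥ 1 bound the quantifier ranks of these finitely many sentences. By Fact 1a and 1c, we can compute a model for every rank-r theory that has a model of tree-width at most t. Let K be the largest size of these models.

*The continuation.* Among the configurations reachable from the given one, choose c with as many blocked channels as possible, and let C be their set. Every configuration reachable from c has exactly these blocked channels. From any such configuration, every nonempty channel outside C can thus eventually be read. Repeating this, we can receive all messages that are currently pending outside C.

Let ρ₀ be a run ending in c. Choose ρ₁, …, ρ_ℓ such that ρ_(i+1) extends ρ_i and receives all messages pending outside C after ρ_i. No channel of C is read after ρ₀. Hence Lemma 1 applies and yields N and D. Every send of ρ_ℓ that is pending outside C lies in E_ℓ ⊆ D.

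*The replacement.* Interpret Old as E₀, Near as N, and Q_j as the two ends of the j-th edge between N and D. Unused predicates Q_j are empty. Then ρ_ℓ satisfies ψ_C.

View N and D as induced substructures. The run ρ_ℓ arises from the disjoint union N ⊎ D by adding, for each j, an edge of the appropriate kind and direction between the Q_j-element in Near and the Q_j-element outside Near. This gluing is defined by quantifier-free formulas. Substituting them into ψ_C gives a sentence of rank at most r that holds in N ⊎ D.

The structure D has tree-width at most t. So there is a structure D′ with at most K elements and the same rank-r theory. By Fact 1c, the same gluing turns N ⊎ D′ into a model ρ′ of ψ_C.

The predicates Old and Near are empty in D′, as they are in D. Hence ρ′ is a run with prefix ρ₀, and its last configuration is reachable from c. The channels of C are still blocked there. All other pending sends belong to D′, so the load is at most K. ∎

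**Theorem 1.** Given a CFM A and a number t, it is decidable whether A is deadlock-free and all MSCs in L(A) have width at most t.

*Proof:* The property can be checked for each initial state separately, so assume that there is only one.

If the property holds, then all runs have width at most t, being prefixes of accepting runs. We test this consequence first. Removing a maximal event from a run gives a run and lowers the width by at most one. So if some run has width greater than t, then some run has width exactly t+1. This is decidable by Fact 1a and 1b, and in that case we answer "no".

Otherwise, compute K from Lemma 2. A *sketch* specifies

- a global state and a set C of channels,
- the first message of each channel in C, and
- the complete contents of the other channels, of total length at most K.

Messages here include their control part. There are finitely many sketches.

It is expressible in MSO that a run ends in a configuration fitting a given sketch. Using Fact 1a, we select one such run for every sketch that has one. Using Fact 1a again, we test whether each selected run is a prefix of an accepting run. We answer "yes" iff all these tests succeed.

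If A is deadlock-free, they do. Conversely, suppose that some reachable configuration cannot reach acceptance. By Lemma 2, there is such a configuration c of load at most K. Consider its sketch in which C is the set of blocked channels. Let c′ be the last configuration of the run selected for this sketch.

If C is empty, then c′ = c, and the test fails. If C is nonempty, an accepting execution from c′ would have to receive from a channel of C. Up to and including the first such receive, it depends only on the sketch. This part is therefore executable from c, where C is blocked, a contradiction. So the test fails again. ∎

**Corollary 1.** For a scale X, it is decidable, given A and b, whether A is deadlock-free and L(A) ⊆ X_b.

*Proof:* Apply Theorem 1 with the width bound of X_b. If the answer is positive, test the inclusion by Fact 1a. ∎

## IV. Learning Communicating Finite-State Machines

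The user has a target CFM A* in mind and truthfully answers three kinds of queries.

- A *membership query* presents an MSC, which the user classifies as positive or negative.
- An *equivalence query* presents a CFM, the *hypothesis*. The user accepts it if its language is L(A*), and otherwise returns a positive or negative counterexample.
- A *request* presents a decidable set of MSCs. The user supplies a positive MSC from the set, or declines if there is none.

Requests also occur in [8, Table III, line 36], but only when a closure property guarantees an answer. Allowing them to be declined is an extension. We need it only for the polynomial bounds, and only when no bound on the target is known.

**Definition 3.** A class ℭ of CFMs is *learnable* if there is an algorithm that, for every target in ℭ and every truthful user, submits only hypotheses from ℭ and eventually has one accepted.

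This is the guarantee that [8, Theorem 3] derives from a learning setup. We take it as the definition because, by Example 1, our larger classes have no such setup.

**Theorem 2.** Let τ be a type, X a scale, and ℭ = DF(τ,X). For a target A* ∈ ℭ, put σ = ‖A*‖ + ⌈log₂ b(A*)⌉. The learner need not know σ.

a) ℭ is learnable with 2^O(σ) equivalence queries and no other queries.

b) ℭ is learnable within the following bounds, with O(1 + log σ) declined requests.

| Type τ | Equivalence queries and requests | Membership queries |
|---|---|---|
| arbitrary, deterministic | O(σ) | none |
| rooted, weak, deterministic weak | O(kσ) | O(k²σ²) |

If a number s ≥ σ is given, these bounds hold with s in place of σ, and no request is declined.

In both cases, the learner can finally compute a shortest CFM in ℭ with language L(A*), without further queries.

We maintain a finite set of candidates and let them vote. Define

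V_s = {A of type τ : ‖A‖ ≤ s, A is deadlock-free, L(A) ⊆ X_(2^s)}.

This set is computable by Corollary 1. It has fewer than 2^(s+1) elements, and it contains A* once s ≥ σ.

The outcome H of a vote may deadlock, so we cannot submit it. We submit a second CFM U, built from the candidates whose languages lie inside L(H). Put δ = 1/2 for the types arbitrary and deterministic, and δ = 1/(k+1) for the other three.

**Lemma 3.** From a nonempty V ⊆ V_s one can compute a CFM H, and from a nonempty W ⊆ {A ∈ V : L(A) ⊆ L(H)} a CFM U of type τ, such that:

1. on every MSC, at least δ|V| members of V agree with H;
2. L(U) ⊆ L(H);
3. every MSC in L(H) \ L(U) is rejected by at least δ|W| members of W;
4. if L(A) ⊆ L(U) for all A ∈ W, then U ∈ ℭ.

For the types arbitrary and deterministic, the premise of (4) always holds.

*Proof:* Properties (1) and (2) imply L(U) ⊆ X_(2^s). For (4), it therefore suffices to prove deadlock-freedom.

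*Arbitrary and deterministic CFMs.* Products and disjoint unions of CFMs realize intersection and union. So we can construct H accepting exactly the MSCs accepted by at least half of V. Let U be the disjoint union of the members of W. Each run of U is a run of one member. Thus U is deadlock-free and of type τ, and the remaining claims are immediate.

*The other types.* After determinizing weak candidates, we may assume that all candidates are rooted. Give each local automaton a nonfinal absorbing sink and direct all missing transitions to it. New sends use one fixed control message, which for a weak CFM is its only one. The completed candidate has exactly one run on every partial MSC. The original candidate has a run iff no process ends in its sink.

Form the product of the completed members of V, with tuples as local states and control messages. Declare a local state final iff fewer than δ|V| of its components are nonfinal. This is H. It is rooted, and it is weak if all candidates are.

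If H rejects an MSC, then at least δ|V| candidates reject it at some process. If H accepts, then fewer than kδ|V| candidates reject, so more than (1 − kδ)|V| = δ|V| accept. This proves (1).

Obtain U from H by deleting every local state in which at least δ|W| of the components belonging to W are sinks. The initial states survive, U has type τ, and (2) holds. If H accepts an MSC and U does not, then the run of H visits a deleted state. This gives (3).

For (4), let u be a partial MSC on which U has a run. At its end, each process has fewer than δ|W| sinks among the components belonging to W. Since kδ < 1, some A ∈ W has reached no sink and thus has a run on u. As A is deadlock-free, u is a prefix of an MSC in L(A) ⊆ L(U). Since U is rooted, it is deadlock-free. ∎

The algorithm is shown in Table I. The tests in lines 5 and 8 are effective by Fact 1a, because the MSCs of each candidate obey a known width bound.

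**TABLE I. The learning algorithm**

```
 1  for s = 1, 2, 4, ...                        (a stage)
 2    V := V_s
 3    while V is nonempty                       (a round)
 4      compute H from V
 5      W := { A in V : L(A) ⊆ L(H) }
 6      while W is nonempty
 7        compute U from V and W
 8        if some A in W accepts an MSC M outside L(U)
 9          ask a membership query for M
10          if M is negative: REFUTE(M)
11          else remove from W all CFMs rejecting M
12        else
13          ask an equivalence query for U
14          if U is accepted: return U
15          if the counterexample M is negative: REFUTE(M)
16          else W := ∅
17      request an MSC outside L(H)
18      if an MSC M is supplied: REFUTE(M)
19      else V := ∅

REFUTE(M): remove from V all CFMs that misclassify M,
           end the round, and continue at line 3
```

*Proof of Theorem 2:* For a), submit all members of V₁, V₂, V₄, … in turn. The first stage with s ≥ σ contains the target and satisfies s < 2σ.

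For b), consider Table I. Every hypothesis belongs to ℭ by Lemma 3(4).

*Progress.* Whenever REFUTE(M) is called, H misclassifies M. In line 10, M is negative and lies in L(A) ⊆ L(H). In line 15, it is negative and lies in L(U) ⊆ L(H). In line 18, it is positive and lies outside L(H).

By Lemma 3(1), each call removes at least a fraction δ of V. Every round ends with such a call, empties V, or terminates the algorithm. Hence a stage has O(s/δ) rounds.

A round contains at most one equivalence query and one request. By Lemma 3(3), line 11 removes at least a fraction δ of W. So a round contains O(s/δ) membership queries. For the types arbitrary and deterministic, line 9 is never reached.

*Correctness.* Suppose that A* ∈ V at the start of a round. REFUTE does not remove it.

If L(A*) ⊆ L(H), then A* is put into W, and line 11 does not remove it. Line 16 is not reached, because L(A*) ⊆ L(U) holds at line 13 and excludes a positive counterexample. So W stays nonempty.

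Consequently, line 17 is reached only if L(A*) is not contained in L(H), and then the request is answered. Thus A* stays in V, no request is declined, and the stage ends with an accepted hypothesis.

*Counting.* The algorithm stops at the latest in the first stage with s ≥ σ. Summing over the stages gives the stated bounds. Each earlier stage has at most one declined request. If s ≥ σ is given, we run only that stage.

Finally, let U be accepted in stage s. Enumerate the CFMs of type τ by length. Return the first that is deadlock-free, has its language in X_(2^s), and is equivalent to U. These tests are decidable by Corollary 1 and Fact 1a. ∎

Applying Theorem 2a to the scales of Section II-C gives the following result. Its existentially bounded weak case answers the deadlock-free part of the question in [8].

**Corollary 2.** For each of the five types, the deadlock-free CFMs of bounded width are learnable from equivalence queries alone. So are the existentially bounded and the universally bounded deadlock-free CFMs. The bound may be fixed in advance or unknown.

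Theorem 2b covers the class of [8, Theorem 8]. For the remaining classes of [8], plain majority voting suffices.

**Proposition 1.** Existentially bounded CFMs and universally bounded CFMs are learnable with O(σ) equivalence queries alone, where σ refers to the respective scale. The bound may be fixed or unknown. Universally bounded CFMs may be required to be deterministic or, alternatively, deadlock-free.

*Proof:* An MSO-definable set of existentially b-bounded MSCs is effectively the language of a CFM [12]. For universally b-bounded MSCs, the CFM can be chosen deterministic [16] or deadlock-free [6]; see [8, Theorem 1] for the present machine model.

In stage s, start with all CFMs of length at most s. Let H be their majority, and submit a CFM of the required class for L(H) ∩ X_(2^s). A counterexample in X_(2^s) eliminates at least half of the candidates, and we repeat. Any other counterexample is positive and shows that s is too small. In that case, or when no candidate remains, we double s. A stage takes O(s) queries and succeeds if s ≥ σ. ∎

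## V. Limits of Learning

Throughout this section, Msg contains two messages 0 and 1. We first show that Theorem 2b needs requests.

**Theorem 3.** Let k ≥ 3 and n ≥ 1. There are 2ⁿ deterministic weak, deadlock-free, existentially 1-bounded CFMs with O(n) states on three active processes such that the following holds. Any learner for them that makes no requests and submits only deadlock-free hypotheses needs at least 2ⁿ queries in the worst case.

*Proof:* For z ∈ {0,1}ⁿ, define A_z as follows. Processes p and r each send a word of the form 0ⁱ1 to q and then enter a final state. In its final state, p can receive any message from q. Process q repeatedly reads one message from p and one from r.

- After two 0s, it continues.
- After two 1s, it stops in a final state.
- Otherwise, it reads the rest of the longer word, sends z to p, and stops in a final state.

Every run can be completed by letting p and r finish sending, then q finish, and then p receive. Following the order of events on q, every accepted MSC can be scheduled so that each receive directly follows its send. So A_z has the required properties.

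We have L(A_z) = L₀ ∪ J_z, where L₀ consists of the MSCs in which p and r send the same word. The sets J_z are pairwise disjoint and disjoint from L₀.

No deadlock-free CFM has the language L₀. Otherwise, the accepting runs for two different words 0ⁱ1 and 0ʲ1 would share their initial state. The events of p from the first run and those of r from the second form a run, since all are sends. This run has no completion in L₀.

Let the user answer according to L₀. No hypothesis is accepted, and each answer classifies a single MSC. Each answer is therefore truthful for all but at most one A_z. After 2ⁿ − 1 queries, some A_z is still consistent with all answers. ∎

Next, we show that some restriction on the MSCs is necessary. Let 𝔗 be the class of deadlock-free deterministic weak CFMs in which only two processes p and q have transitions.

**Theorem 4.** No class of deadlock-free CFMs that contains 𝔗 is learnable, even with all three kinds of queries.

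*Proof:* Let φ_e be the e-th partial computable function, and let Halt ⊆ ℕ be the halting set. Put

R_e = Halt ∪ {x : φ_e(y) is defined for all y ≤ x}.

If φ_e is total, then R_e = ℕ. Otherwise, R_e differs finitely from Halt and is undecidable.

*The machines.* From e, construct a deterministic finite program that operates on a binary queue. Started with 0ˣ1 in the queue, it halts iff x ∈ R_e, and it empties the queue before halting. This is the usual simulation of Turing machines by queues, cf. [9].

Let A_e be the following deterministic weak CFM. Process q echoes every message and is in a final state when it holds none. Process p first sends 0ˣ1, for any x. It then executes the program, appending to the queue by sending and reading from it by receiving. Its final state is the halting state.

Then L(A_e) contains exactly one MSC M_x for each x ∈ R_e, and no other MSC. A run in which p has chosen an input x ∈ R_e can always be completed. We obtain three consequences.

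1. If φ_e is total, then A_e ∈ 𝔗.
2. For every finite nonempty Z ⊆ R_e, the set {M_x : x ∈ Z} is the language of a CFM in 𝔗. Replace the initial loop of p by a finite tree that sends exactly the words 0ˣ1 with x ∈ Z.
3. If a deadlock-free CFM has the language L(A_e), then φ_e is total. Indeed, x ∈ R_e iff this CFM has a run consisting of the sends 0ˣ1 of p. So R_e is decidable.

*The contradiction.* Suppose that a learner exists. Run it against a user who answers according to L(A_e) and always picks the first suitable MSC in a fixed enumeration. These answers are computable from e with an oracle for Halt. Hence the set of e for which a hypothesis is eventually accepted is Σ₂.

By (1), this set contains every e with φ_e total. Conversely, suppose that a hypothesis U is accepted. The earlier answers mention only finitely many positive MSCs. By (2), some target in 𝔗 accepts all of them and has its language inside L(A_e). All earlier answers, including declined requests, are truthful for that target. So U must be deadlock-free, and φ_e is total by (3).

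Thus the set of indices of total functions is Σ₂. This is impossible, since it is Π₂-complete [25]. ∎

Together, the positive and negative results locate the boundary.

**Theorem 5.** Let |Msg| ≥ 2, let τ be a type, and let 𝒢 be a minor-closed class of graphs. The class of deadlock-free CFMs of type τ all of whose accepted MSCs have their graphs in 𝒢 is learnable if and only if 𝒢 has bounded tree-width.

*Proof:* Every minor-closed class has finitely many excluded minors [24] and is therefore definable in MSO. If 𝒢 has bounded tree-width, it defines a constant scale, and Theorem 2 applies.

Otherwise, 𝒢 contains all planar graphs, because excluding a planar minor bounds the tree-width [24]. Every MSC on two processes is planar. Draw the processes as parallel lines along a cylinder, with the messages from p to q on one half and those from q to p on the other. The FIFO order prevents crossings. Hence the class contains 𝔗, and Theorem 4 applies. ∎

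## VI. Related Work

*Learning distributed models.* The closest work is [8], from which we take the machine model and the interaction with the user. Muscholl and Walukiewicz [23] learn sound deterministic negotiations, and Henry et al. [17] learn synchronizing systems compositionally. Both concern finite-state models without FIFO channels.

Majority voting is the classical halving method [4, 18]. Hayashi et al. [15] characterize polynomial-query learning by queries that eliminate a fraction of the candidates. Our requests have the form of Angluin's superset queries, and the adversary in Theorem 3 follows her lower-bound technique [4]. What Section IV adds is a way of voting that keeps all hypotheses deadlock-free and of the prescribed type.

*Deadlock-free realizability.* This problem is decidable for bounded high-level MSCs [3], for globally-cooperative ones [19], and for global types given with a complement [11]. All these specifications are existentially bounded, and their implementations use no control messages. Genest, Kuske, and Muscholl [13] decide a given channel bound for CFMs that are assumed to be deadlock-free. In Theorem 1, deadlock-freedom is itself decided.

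*Tree-width.* Bounded width is an established route to deciding reachability and MSO properties of executions [2, 7, 21]. The first step of Theorem 1, which looks for a minimal violation of the bound, follows the approach of [7, 13]. Lemma 1 is a finite relative of Halin's argument for grids [14]. Replacing a piece of a graph by a small equivalent one is standard in graph reduction [5]. We are not aware of an earlier use of these tools to decide whether every run of a CFM has an accepting continuation.

## VII. Epilogue

Deadlock-free CFMs can be learned without a channel bound as long as their scenarios have bounded tree-width. Among minor-closed restrictions over at least two messages, this condition is also necessary.

Our bounds count queries only. The computation between queries is expensive, and intermediate hypotheses can be very large, although the final model can be made shortest. We claim no improvement in running time over [8]. The complexity of the problem in Theorem 1 remains to be determined. We have also not addressed existentially bounded weak CFMs that may deadlock.
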